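# Extreme Thresholds and the Sharp Finite-Signal Ceiling in Spectral Partial Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral partial least squares (PLS-SVD) can be run on incomplete two-view data by filling the gaps with zeros. For column-orthogonal designs, Gjølbye et al. (2026) proved that the design-side overlap tends to a ceiling $\kappa$ as the signal diverges, and they located a recovery threshold under equal leverage. We determine how far both results extend over the whole class of incoherent designs. First, we compute the smallest and largest thresholds in this class and construct designs attaining them. The smallest is zero on an explicit parameter region. There, deleting design entries at random can remove the phase transition. Second, we prove that the overlap stays asymptotically below $\kappa$ at every signal strength if $\kappa\ge2/3$, and below $4(1-\kappa)/(8-9\kappa)$ otherwise. This is the best possible bound in terms of $\kappa$. In particular, the overlap can be nearly $1/2$ at weak signal and nearly $0$ at strong signal.

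## 1 Introduction

PLS-SVD estimates a direction in each of two views from the top singular pair of their cross-covariance. Gjølbye et al. (2026) analyze its zero-filled version in the model $Y_\star=\theta(X_\star u_0)v_0^\top+\text{noise}$. The design $X_\star$ is whitened, and the entries of the two views are then kept with probabilities $\rho_x$ and $\rho_y$.

Their two theorems have different scopes. The ceiling theorem covers every incoherent design, but only as $\theta\to\infty$, and they point out that it gives no bound at finite $\theta$. The transition theorem covers finite $\theta$, but requires equal leverage and a spectral condition. We ask what remains true at finite signal under incoherence alone.

Neither the positivity of the threshold nor the role of the ceiling as an upper bound survives, and each has a sharp replacement. We prove three results.

- **Extreme thresholds** (Theorem 1). There are explicit numbers $\theta_-$ and $\theta_+$ such that recovery fails for every design below $\theta_-$ and succeeds for every design above $\theta_+$. Both are attained, and we give an exact criterion for $\theta_-=0$.
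- **Finite-signal ceiling** (Theorem 2). We find the best upper bound on the design-side overlap in terms of its high-signal limit $\kappa$. It equals $\kappa$ exactly when $\kappa\ge2/3$.
- **Extremal designs** (Proposition 3). A family of designs built on trees has explicit recovery curves. It exhibits both the zero threshold and the largest possible overshoot.

The model, the estimator and the incoherence assumption are those of Gjølbye et al. throughout.

## 2 Related work

**Spectral phase transitions.** Transitions of this type go back to Baik, Ben Arous and Péché (2005) and, for rectangular matrices, Benaych-Georges and Nadakuditi (2012). Léger and Chatelain (2025) and Mergny and Zdeborová (2025) treat PLS with complete data.

**Missing data and inhomogeneity.** Ipsen and Hansen (2019) describe missingness in PCA as a loss of signal-to-noise ratio. The closest work is Gjølbye et al. (2026), whose decomposition, high-signal theorem and scalar law we use. For heteroscedastic PCA, Hong, Balzano and Fessler (2018) show that equal noise variances are best at a given average variance. Ferreira and Metz (2026) find a spiked Wigner family in which inhomogeneous noise improves detectability. We know of no earlier result that optimizes the PLS threshold or overlap over designs.

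**Random-matrix tools.** Our deterministic equivalents follow from Lehner (1999), Haagerup and Thorbjørnsen (2005), Bandeira et al. (2023, 2024) and Brailovskaya and van Handel (2024). We read overlaps from perturbed top eigenvalues, as in Bandeira et al. (2024). The weighted geometric mean in Appendix D adapts a device of Alon, Hoory and Linial (2002). The outliers in our examples resemble those caused by high-degree vertices in random graphs (Alt, Ducatez and Knowles, 2021). The new ingredients are the inequalities of Appendices D and E and the construction of Section 4.

## 3 Theory of PLS over all incoherent designs

### 3.1 Problem setup

Let $X_\star\in\mathbb R^{N\times D_x}$ be deterministic with $X_\star^\top X_\star=NI$. For deterministic unit vectors $u_0,v_0$, let
$$Y_\star=\theta(X_\star u_0)v_0^\top+\Xi\in\mathbb R^{N\times D_y},$$
where $\Xi$ has independent standard Gaussian entries. Entries of $X_\star$ and $Y_\star$ are kept independently with probabilities $\rho_x\in(0,1)$ and $\rho_y\in(0,1]$. Setting the others to zero gives $X$ and $Y$. Let $(\hat u,\hat v)$ be a top singular pair of $C=X^\top Y/(N\sqrt{\rho_x\rho_y})$, and put
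$$R_x^2=(\hat u^\top u_0)^2,\qquad R_y^2=(\hat v^\top v_0)^2 .$$

**Asymptotic regime and assumptions.** We let $N/D_x\to\alpha_x\in(1,\infty)$ and $N/D_y\to\alpha_y\in(0,\infty)$. Limits of random quantities are in probability. A sequence $(X_\star,u_0,v_0)$ is **admissible** if
$$\|X_\star\|_{\max},\quad \|X_\star u_0\|_\infty,\quad \sqrt N\|u_0\|_\infty,\quad \sqrt N\|v_0\|_\infty\quad\text{are all }O(\log N).$$

Write $\rho=\rho_x$, $\sigma=1-\rho_x$ and $U=X_\star/\sqrt N$. Sample $k$ has leverage $\ell_k=\sum_iU_{ki}^2\le1$. The high-signal ceiling is
$$\kappa_N=\frac{\rho}{\rho+\sigma\tau_N}\ge\rho,\qquad \tau_N=\sum_k\ell_k\,(Uu_0)_k^2 .$$

### 3.2 The extreme thresholds

For $0<\ell\le1$, let $\mu_\ell$ be the limiting spectral law of the masked Gram matrix at equal leverage $\ell$ (Gjølbye et al., Appendix E). It is described by the convex function
$$W_\ell(s)=\frac1s+\phi(\ell s),\qquad \phi(x)=\frac1{1-\sigma x}+\frac{\rho\sigma x}{(1-\sigma x)^2},\qquad 0<s<\frac1{\sigma\ell},$$
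which is their map $W$ under the substitution $\sigma\ell s=\omega/(1+\omega)$. The top edge of $\mu_\ell$ is $w_G(\ell)=\min W_\ell>1$. Above it, $s_\ell(w)=\int(w-\lambda)^{-1}d\mu_\ell$ is the smaller root of $W_\ell(s)=w$. Put
$$w_\square=w_G(1),\qquad F_\square(w)=\int\frac{\lambda\,d\mu_1}{w-\lambda},\qquad \mathcal I_\ell(w)=\int\frac{\lambda^2\,d\mu_\ell}{(w-\lambda)^2}.$$
The value $F_\square(w_\square)$ is finite, while $\mathcal I_\ell$ decreases from $\infty$ to $0$ on $(w_G(\ell),\infty)$. Define $w_\pm$ by
$$\mathcal I_{1/\alpha_x}(w_-)=\mathcal I_1(w_+)=\alpha_x/\alpha_y,$$
and set
$$\theta_-^2=\begin{cases}0,&w_-<w_\square,\\[2pt] \dfrac1{\alpha_y\rho_yF_\square(w_-)},&w_-\ge w_\square,\end{cases}\qquad\qquad \theta_+^2=\frac{w_+-1}{\alpha_y\rho_x\rho_y}.$$

> **Theorem 1 (Extreme thresholds).** Let $\theta$ be fixed.
>
> **(a)** If $\theta<\theta_-$, then $R_x^2,R_y^2\to0$ along every admissible sequence.
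>
> **(b)** If $\theta>\theta_+$, there is $c>0$ such that $\mathbb P(\min(R_x^2,R_y^2)\ge c)\to1$ along every admissible sequence.
>
> **(c)** There is an admissible sequence along which both overlaps have positive limits for every $\theta>\theta_-$. There is another along which both tend to $0$ for every $\theta<\theta_+$.

Thus $\theta_-=0$ exactly when $\alpha_y\,\mathcal I_{1/\alpha_x}(w_\square)<\alpha_x$. For any $\alpha_x>1$ and any $\rho_x<1$, this holds once the response is wide enough. Without design masking, every admissible design has the positive threshold $(\alpha_x\alpha_y)^{-1/4}\rho_y^{-1/2}$ (Gjølbye et al., Section 3.4).

### 3.3 The ceiling at finite signal

For $0<\kappa\le1$, define
$$\Psi(\kappa)=\Big[\min_{0\le t\le1}\big(2-t+(\kappa^{-1}-1)t^2\big)\Big]^{-1}=\begin{cases}\kappa,&\kappa\ge2/3,\\[2pt] \dfrac{4(1-\kappa)}{8-9\kappa},&\kappa<2/3.\end{cases}$$

> **Theorem 2 (Sharp finite-signal ceiling).**
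>
> **(a)** For every admissible sequence and every deterministic sequence $\theta_N\ge0$,
> $$R_x^2\le\Psi(\kappa_N)+o_P(1).$$
>
> **(b)** Fix $\kappa\in(0,1)$, $\varepsilon>0$, $\alpha_y$ and $\rho_y$. There are $\rho_x$, $\alpha_x$ and an admissible sequence with $\kappa_N\to\kappa$ along which $R_x^2$ has a limit $\bar R(\theta)$ for every $\theta>0$, and
> $$\sup_{\theta>0}\bar R(\theta)\ge\Psi(\kappa)-\varepsilon,\qquad \lim_{\theta\downarrow0}\bar R(\theta)\ge\tfrac12-\varepsilon .$$

Since $\kappa_N\ge\rho_x$, the high-signal ceiling bounds the overlap at every signal strength whenever $\rho_x\ge2/3$. Every ceiling below $2/3$ can be exceeded, and by an unbounded factor as $\kappa\to0$.

### 3.4 Proof outline

Given the design mask, recovery depends on whether a rank-one perturbation of the masked Gram matrix passes a critical point $w_N$ (Appendix C). We show that equal leverage minimizes $w_N$ and that a square block maximizes it (Appendix D). A block with $o(N)$ samples leaves the bulk unchanged, so the signal and the bulk can be optimized separately. Theorem 2(a) comes from a quadratic inequality for the Dyson equation of the masked design (Appendix E).

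## 4 Examples

**Towers.** Fix an integer $h\ge0$ and $\tau\in(0,1]$. Take the rooted $n$-ary tree of depth $2h+1$. For $0\le j\le h$, let $\mathcal C_j$ be the vertices at depth $2(h-j)$, and let $\mathcal R_j$ be their children. These index columns and rows, respectively.

Let $\Phi$ be the isometry sending the basis vector of a non-leaf vertex to the normalized sum over its children. For $j<h$, let
$$V_j=\Phi(I-\Phi\Phi^\top):\mathbb R^{\mathcal R_{j+1}}\to\mathbb R^{\mathcal C_j},\qquad P_j=V_jV_j^\top,$$
and let $P_h=0$. Each $P_j$ is a projection. Define
$$U_0x=\Phi(I-\tau P_j)^{1/2}x+\sqrt\tau\,V_j^\top x\qquad(x\in\mathbb R^{\mathcal C_j}),$$
omitting the last term for $j=h$. The ranges of $V_j^\top$ and $\Phi$ are orthogonal, so $U_0^\top U_0=I$.

Take $n=\lfloor(\log N)^{1/(2h+1)}\rfloor$, and let $m$ be the power of $4$ in $[N/\log^2N,\,4N/\log^2N)$. Let $O$ be the $m\times m$ tensor power of $\frac12\mathbf 1\mathbf 1^\top-I_4$. It is orthogonal, has entries $\pm m^{-1/2}$, and fixes $\mathbf 1$. Set
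$$U=(U_0\otimes O)\oplus U',\qquad u_0=(e_{\rm root}\otimes m^{-1/2}\mathbf 1)\oplus0,\qquad v_0=D_y^{-1/2}\mathbf 1 .$$

The first block, the **tower**, has $O(N/\log N)$ rows and columns. The **filler** $U'$ has the remaining size $N'\times D'$ and is of one of two kinds.

- A **balanced** filler consists of cosine–sine pairs from the real Fourier basis, plus the constant column if $D'$ is odd. All its leverages equal $D'/N'$.
- A **square** filler is a $D'\times D'$ real Fourier matrix padded with zero rows.

Both choices are admissible. For $h\ge1$, the rows carrying $Uu_0$ have leverage $\tau+O(1/n)$, so $\tau_N\to\tau$.

**Recovery curves.** Starting from $r_{-1}=\tilde r_{-1}=0$, define rational functions of $w$ by
$$\frac1{\Delta_j}=1-\sigma\tau r_{j-1},\qquad \frac1{r_j}=w-\Delta_j-\rho\sigma\tau\tilde r_{j-1}\Delta_j^2,\qquad \frac1{\tilde r_j}=\frac1{r_j}-\rho\tau(\Delta_{j+1}-\Delta_j).\tag{1}$$
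Let $\pi_h$ be the largest real pole of $r_h$. Put
$$F_h=\Delta_h-1+\rho\Delta_h^2r_h,\qquad T(w)=\frac w{\alpha_y}+\frac w{\alpha_x}\int\frac{\lambda\,d\mu_{1/\alpha_x}}{w-\lambda}.$$

> **Proposition 3 (Designs without a transition).** If $\tau=1$, then $\sup_h\pi_h\ge w_\square$. For any $\tau$, suppose that $\pi_h\ge w_-$ and that the filler is balanced. Then for every $\theta>0$,
> $$R_x^2\to\frac{wT'}{T}\cdot\frac{\rho\Delta_h^2r_h^2}{-F_h'}>0,\qquad R_y^2\to\frac{\alpha_yT'}{w}\cdot\frac{F_h}{-F_h'}>0,$$
> evaluated at the unique root $w>\pi_h$ of $\alpha_y\rho_y\theta^2F_h(w)=1$.

**Why deletion helps.** Masking adds no information, but it changes how the estimator weights directions. The complete Gram matrix is $I$ and favors none of them. The masked tower has a narrow cluster of large eigenvalues near $\pi_h$. Its eigenspace has dimension $o(N)$ and retains a fixed share of the signal, so the signal faces little competing noise there.

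**A numerical instance.** Figure 1(a) of Gjølbye et al. uses $(\alpha_x,\alpha_y,\rho_x,\rho_y)=(2,2,0.3,0.6)$. The scalar equations give $w_-\approx3.30$, $w_\square\approx3.75$ and $w_+\approx4.27$, with the following thresholds.

| Design | Threshold |
|---|---|
| Best admissible design, masked | $0$ |
| Any admissible design, unmasked | $0.91$ |
| Hadamard design, masked | $1.39$ |
| Worst admissible design, masked | $3.01$ |

## 5 Conclusion

Incoherence alone confines the transition to $[\theta_-,\theta_+]$ and the overlap to $[0,\Psi(\kappa)]$, and neither statement can be improved. A vanishing fraction of samples can remove the transition without changing the limiting spectral law of the masked design.

These results concern the zero-filled estimator. The examples are asymptotic and converge slowly, since their branching number is a power of $\log N$. The bound $\Psi$ is sharp when $\rho_x$ and $\alpha_x$ may vary. We have not determined the best bound at each fixed pair.

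## A Notation and cited results

Write $u=u_0$, $v=v_0$, $A=X/\sqrt{N\rho}$, $G=A^\top A$ and $a=A^\top Uu$. The dilation of a matrix $M$ is $\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$. In matrix expressions, scalars stand for multiples of $I$. The symbol $\simeq$ means equality up to $o_P(1)$.

**Fact 1** (Gjølbye et al., Sections 3.2–3.3). Along admissible sequences with bounded $\theta$, $\|C-\bar C\|\to0$, where
$$\bar C=\theta\sqrt{\rho_y}\,av^\top+N^{-1/2}A^\top Q.$$
Here $Q$ is independent of $A$ and has i.i.d. symmetric sub-Gaussian entries of variance one. If instead $\theta_N\to\infty$, then $R_x^2\simeq\kappa_N$.

**Fact 2** (Lehner; Haagerup and Thorbjørnsen; see Bandeira et al., 2024, (1.6)). Let $\mathsf H=B_0\otimes1+\sum B_\alpha\otimes\mathsf s_\alpha$, with Hermitian coefficients and free standard semicirculars under a faithful trace. Let $\mathbf E$ apply this trace entrywise, and let $\mathcal S(Z)=\sum B_\alpha ZB_\alpha$. Then
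$$\lambda_{\max}(\mathsf H)=\Lambda(B_0,\mathcal S):=\inf_{Z\succ0}\lambda_{\max}\big(Z^{-1}+B_0+\mathcal S(Z)\big).$$
For $\operatorname{Im}\xi>0$ or $\xi>\lambda_{\max}(\mathsf H)$, the matrix $M=\mathbf E(\xi-\mathsf H)^{-1}$ solves the Dyson equation $M^{-1}+B_0+\mathcal S(M)=\xi$.

**Fact 3** (Bandeira et al., 2023, Theorem 2.8; 2024, Theorem 2.2; Brailovskaya and van Handel, Section 2.2). Let $H=B_0+\sum\epsilon_\alpha B_\alpha$ have dimension $O(N)$, with independent centered $\epsilon_\alpha$ of variance one. Suppose that $\|\mathcal S(I)\|=O(1)$. Suppose also that $\max_\alpha\|\epsilon_\alpha B_\alpha\|$ and $\|\operatorname{Cov}(H)\|^{1/2}$ are at most $N^{-1/2}\log^{O(1)}N$, where $\operatorname{Cov}(H)$ is the covariance matrix of the entries. Then $\lambda_{\max}(H)\simeq\Lambda(B_0,\mathcal S)$, and $\|\mathbb E(\xi-H)^{-1}-M\|\to0$ for each fixed $\xi$ with $\operatorname{Im}\xi>0$.

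We may replace $\mathcal S$ in $\Lambda$ by a positive map $\mathcal S_0$ with $\|\mathcal S-\mathcal S_0\|=\delta\to0$. Indeed, replacing $Z$ by $(Z^{-1}+\sqrt\delta)^{-1}$ raises either objective by at most $\sqrt\delta$ and ensures $\|Z\|\le\delta^{-1/2}$. The two infima therefore differ by at most $2\sqrt\delta$.

## B The masked design

Let $\mathsf A=\sqrt\rho\,U+\sqrt\sigma\,(U_{ki}\mathsf c_{ki})_{ki}$, with free circular elements $\mathsf c_{ki}$. Put
$$\mathsf G=\mathsf A^*\mathsf A,\qquad\lambda_N=\|\mathsf G\|,\qquad R=\mathbf E(w-\mathsf G)^{-1}\quad(w>\lambda_N).$$
For a real symmetric $Z\succeq0$, define
$$x_k=\sum_iU_{ki}^2Z_{ii},\qquad y_k=(UZU^\top)_{kk},\qquad d_k=(1-\sigma x_k)^{-1},\qquad \Delta=\operatorname{diag}(d_k).$$
Call $Z$ feasible if $\sigma x_k<1$ for all $k$, and then set
$$K=U^\top\Delta U,\qquad L=\operatorname{diag}_i\Big(\sum_kU_{ki}^2(d_k+\rho y_kd_k^2)\Big),\qquad \mathcal G(Z)=\rho K+\sigma L .$$
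Unless an argument is specified, these objects are evaluated at $Z=R$.

**Lemma 4.** (a) For $w>\lambda_N$, $R$ is feasible and
$$R^{-1}+\mathcal G(R)=w.\tag{2}$$
Conversely, for $w>0$, if a feasible $Z\succ0$ satisfies $Z^{-1}+\mathcal G(Z)\preceq w$, then $\lambda_N\le w$.

(b) Along admissible sequences, $\|G\|\simeq\lambda_N$. For each $\varepsilon>0$, the following hold uniformly in $w\ge\lambda_N+\varepsilon$, as do their first derivatives:
$$D_x^{-1}\operatorname{Tr}(w-G)^{-1}\simeq D_x^{-1}\operatorname{Tr}R,\qquad u^\top(w-G)^{-1}u\simeq u^\top Ru,$$
$$F_N^\times:=u^\top(w-G)^{-1}a\simeq F^\times:=\sqrt\rho\,u^\top RKu,$$
$$F_N:=a^\top(w-G)^{-1}a\simeq F:=u^\top(K-I+\rho KRK)u .$$

*Proof.* (a) Let $J$ and $\mathsf H$ be the dilations of $U$ and $\mathsf A$. Fact 2 applies with $B_0=\sqrt\rho J$ and $\mathcal S_0(Z)=\sigma\operatorname{diag}_p(\sum_qJ_{pq}^2Z_{qq})$. The Dyson equation shows that the moments $M_j=\mathbf E\mathsf H^j$ are real and satisfy
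$$M_{j+1}=\sqrt\rho JM_j+\sum_{i<j,\ i\text{ even}}\mathcal S_0(M_i)M_{j-1-i}.\tag{3}$$
Odd $i$ do not contribute because odd moments have zero diagonal.

At $\xi=\sqrt w$, we have $M\succ0$ and $M_{22}=\xi R$. The first block row of $M^{-1}$ is $(\xi\Delta^{-1},-\sqrt\rho U)$, so $R$ is feasible. Block inversion gives
$$M_{21}=\sqrt\rho RU^\top\Delta,\qquad \xi M_{11}=\Delta+\rho\Delta URU^\top\Delta,\qquad \xi(M^{-1})_{22}=R^{-1}+\rho K.\tag{4}$$
The $(2,2)$ block of the Dyson equation is now (2).

For the converse, build a block matrix $\mathbf Z\succ0$ by the same formulas with $Z$ in place of $R$. Then
$$\mathbf Z^{-1}+\sqrt\rho J+\mathcal S_0(\mathbf Z)=\operatorname{diag}\big(\xi,\ \xi^{-1}(Z^{-1}+\mathcal G(Z))\big)\preceq\xi,$$
and Fact 2 applies.

(b) The dilation $H$ of $A$ satisfies the hypotheses of Fact 3. Its covariance map is $\mathcal S(Z)=\mathcal S_0(Z)+\sigma J\circ J\circ Z^\top$, where $\circ$ is the entrywise product. Cauchy–Schwarz bounds the absolute row and column sums of the last term by $\|U\|_{\max}\|Z\|$. Hence $\|G\|\simeq\lambda_N$.

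For $\operatorname{Im}\xi\ge2$, let $\tilde M$ be the free resolvent associated with $\mathcal S$. Both $M$ and $\tilde M$ have norm at most $1/2$, and $\tilde M-M=\tilde M(\mathcal S(\tilde M)-\mathcal S_0(M))M$. Thus $\|\tilde M-M\|\to0$, and so $\|\mathbb E\mathbf R-M\|\to0$ for $\mathbf R=(\xi-H)^{-1}$.

Flipping mask entry $(k,i)$ adds $E=\pm\rho^{-1/2}U_{ki}(e_ke_i^\top+e_ie_k^\top)$ to $H$. It changes $\mathbf R$ by $\mathbf RE\mathbf R+\mathbf RE\mathbf R_{\rm new}E\mathbf R$. For unit vectors $p,q$, put $\tilde p=\mathbf Rp$ and $\tilde q=\mathbf Rq$. The change in $p^\top\mathbf Rq$ is at most a constant times
$$|U_{ki}|\big(|\tilde p_k\tilde q_i|+|\tilde p_i\tilde q_k|\big)+U_{ki}^2\big(|\tilde p_k|+|\tilde p_i|\big).$$
The Efron–Stein inequality gives variance $O(\|U\|_{\max}^2)$.

The differences between the spectral measures of $H$ and $\mathsf H$ therefore tend weakly to zero in probability, both for deterministic directions and for normalized block traces. Together with $\|G\|\simeq\lambda_N$, this gives uniform convergence of resolvent forms and their derivatives in the stated range. Finally, $F_N^\times=u^\top\mathbf R_{21}Uu$ and $F_N=\xi(Uu)^\top\mathbf R_{11}Uu-1$, so (4) gives the formulas. ∎

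**Derivative bounds.** Put $z=w-1$, and let a dot denote $-\partial_w$. Since $K,L\succeq I$, equation (2) gives $R\succeq1/z$. Since $\dot R\succeq0$, we have $\dot K,\dot L\succeq0$, and
$$\dot R=R(I+\rho\dot K+\sigma\dot L)R\succeq R^2\succeq R/z.\tag{5}$$
Hence $\dot x_k\ge x_k/z$ and $\dot y_k\ge y_k/z$. Both $d_k-1$ and $d_k+\rho y_kd_k^2-1$ are power series in $(x_k,y_k)$ with nonnegative coefficients and no constant term. Therefore
$$\dot K\succeq(K-I)/z,\qquad \dot L\succeq(L-I)/z.\tag{6}$$

**Stability.** The map $\mathcal G$ is Lipschitz near $0$ with an absolute constant. For large $w$ and small $Z\succ0$, the identity $R-Z=R(Z^{-1}-R^{-1})Z$ then gives
$$\|R-Z\|\le\|Z^{-1}+\mathcal G(Z)-w\|.\tag{7}$$
In particular, $R=s_\ell(w)I$ when all leverages equal $\ell$. Also, $R$ respects direct sums and is unaffected by zero rows.

## C The response noise

Put $\gamma=D_y/N$ and $\beta=\rho_y\theta^2/\gamma$, with $\theta$ bounded. For $w>\|G\|$, let
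$$\psi_N(w)=N^{-1}\operatorname{Tr}G(w-G)^{-1},\qquad T_N(w)=w(\gamma+\psi_N(w)).$$
Then $T_N'=\gamma-N^{-1}\operatorname{Tr}G^2(w-G)^{-2}$, so $T_N$ is convex with a unique minimizer $w_N>\|G\|$. Set
$$w_\beta=\|G+\beta aa^\top\|,\qquad \hat w=\max(w_N,w_\beta).$$
With probability tending to one, $\|G\|\ge1/2$, and $\|G\|$, $\hat w$ and $T_N(\hat w)$ are bounded.

**Lemma 5.** Fix $\varepsilon>0$. Let $w\ge\|G\|+\varepsilon$, $p\in\mathbb R$ and $q\in[-\frac12,\frac12]$ be bounded functions of $A$ such that
$$G+p\,uu^\top+\frac\beta{1-q}aa^\top\preceq w.$$
With $c=\sqrt{T_N(w)}/w$,
$$cpR_x^2+\frac{\gamma q}cR_y^2\le2\Big(\sqrt{T_N(w)}-\sqrt{T_N(\hat w)}\Big)+o_P(1).\tag{8}$$

*Proof.* Condition on $A$. Truncating $Q$ at $\log N$ changes no entry with probability tending to one, and changes the variance by $o(1)$. Fact 3 then applies to the dilation of $\bar C$ plus any deterministic symmetric matrix. Up to $o(1)$, the covariance map is
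$$\mathcal S_1(Z)=N^{-1}\operatorname{diag}\big(G\operatorname{Tr}Z_{22},\ \operatorname{Tr}(GZ_{11})\,I\big).$$
Let $B_0$ be the dilation of $\sqrt{\gamma\beta}\,av^\top$.

*Lower bound.* Suppose that $Z\succ0$ and $\Omega:=\zeta-B_0-\mathcal S_1(Z)\succeq Z^{-1}$. Put $c_1=\operatorname{Tr}Z_{22}/N$, $c_2=\operatorname{Tr}(GZ_{11})/N$ and $\omega=\zeta/c_1$. Positivity of $\Omega_{11}$ gives $\omega>\|G\|$. The inequalities $Z_{jj}\succeq(\Omega_{jj})^{-1}$ and the Schur complement of $\Omega$ give
$$c_1c_2\ge\psi_N(\omega),\qquad c_1(\zeta-c_2)\ge\gamma\max\{1,\beta F_N(\omega)\}.$$
Adding these and multiplying by $\omega$,
$$\zeta^2\ge\omega\psi_N(\omega)+\gamma\omega\max\{1,\beta F_N(\omega)\}.$$
If $\omega\ge w_\beta$, the right side is at least $T_N(\omega)\ge T_N(\hat w)$. Otherwise $\beta F_N(w_\beta)=1$. Since $\omega\psi_N(\omega)$ and $\omega F_N(\omega)$ are nonincreasing, the right side is then at least $T_N(w_\beta)\ge T_N(\hat w)$. Hence $\|\bar C\|\ge\sqrt{T_N(\hat w)}-o_P(1)$.

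*Upper bound.* Let
$$B_1=\operatorname{diag}\big(cp\,uu^\top,(\gamma q/c)vv^\top\big),\qquad \Omega_0=\operatorname{diag}\big(c(w-G),\gamma/c\big).$$
By a Schur complement, the hypothesis says that $\Omega_0\succeq B_0+B_1$. Take $Z=(\Omega_0-B_0-B_1+N^{-1/2})^{-1}$. It differs from $(\Omega_0+N^{-1/2})^{-1}$ by a matrix of rank at most $3$ and norm at most $\sqrt N$. Therefore
$$Z^{-1}+B_0+B_1+\mathcal S_1(Z)\preceq\Omega_0+\mathcal S_1(\Omega_0^{-1})+O(N^{-1/2})=\sqrt{T_N(w)}+O(N^{-1/2}).$$
So the dilation of $\bar C$, plus $B_1$, has top eigenvalue at most $\sqrt{T_N(w)}+o_P(1)$. Testing it on $(\hat u,\hat v)/\sqrt2$ and using the lower bound proves (8). ∎

We use three consequences.

**(C1) Subcritical case.** *Suppose there is $\delta\in(0,1)$ such that, for each small $\varepsilon>0$, the bounds $\beta F_N(w)\le1-\delta$ and $u^\top(w-G)^{-1}u\le1/\delta$ hold at $w=w_N+\varepsilon$ with probability tending to one. Then $R_x^2,R_y^2\to0$.*

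Take $p=\delta^2/2$ and $q=\delta/2$. Then $p\,u^\top(w-G)^{-1}u+\beta F_N/(1-q)\le1$, which implies the hypothesis of Lemma 5. Since $T_N'\le\gamma$, the right side of (8) is $O(\varepsilon)+o_P(1)$. The constant $c$ is bounded above and below uniformly in $\varepsilon$.

**(C2) Supercritical case.** *If $w_\beta\ge w_N+\varepsilon$ with probability tending to one, then at $w=w_\beta$,*
$$R_x^2\simeq\frac{wT_N'}{T_N}\cdot\frac{(F_N^\times)^2}{-F_N'},\qquad R_y^2\simeq\frac{T_N'}{\gamma w}\cdot\frac{F_N}{-F_N'}.$$

These are the conditional overlap formulas of Gjølbye et al. To obtain them from (8), note that $w_\beta$ is a simple eigenvalue with gap at least $\varepsilon$. Its eigenvector is $(w_\beta-G)^{-1}a$, and $\beta F_N(w_\beta)=1$. The least $w$ allowed in Lemma 5 is therefore
$$w_\beta+\frac{p(F_N^\times)^2+qF_N}{-F_N'}+O(p^2+q^2).$$
Apply (8) with small $p$, and then small $q$, of both signs.

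**(C3) General bound.** *Let $S(w)=u^\top(w-G-\beta aa^\top)^{-1}u$. For small fixed $\delta>0$,*
$$R_x^2\le\delta S(\hat w+\delta)+O(\delta)+o_P(1).$$

Take $w=\hat w+\delta$, $p=1/S(w)\ge\delta$ and $q=0$. Since $T_N(w)/w$ decreases, (8) gives $pR_x^2\le2w(1-\sqrt{\hat w/w})+o_P(1)=\delta+O(\delta^2)+o_P(1)$.

## D Comparison of designs

Put $\bar\ell=D_x/N$ and
$$\mathcal I(w)=D_x^{-1}\operatorname{Tr}\mathbf E[\mathsf G^2(w-\mathsf G)^{-2}]=D_x^{-1}\operatorname{Tr}(w^2\dot R-2wR+I).$$

**Lemma 6.** Every $U$ with orthonormal columns satisfies the following.

(a) $\lambda_N\le w_\square$. For $w>w_\square$, we have $R\preceq s_1(w)$, $F\le F_\square$, $\mathcal I\le\mathcal I_1$ and $F^\times\ge\sqrt\rho/z$.

(b) $\lambda_N\ge w_G(\bar\ell)$. For $w>\lambda_N$, we have $F\ge\rho/z$ and $\mathcal I\ge\mathcal I_{\bar\ell}$.

*Proof of (a).* For the $1\times1$ design $U=(1)$, recursion (3) gives $M_j=m_jJ^j$ with $m_j\ge0$ and $m_{2j}=\int\lambda^jd\mu_1$. In general $\|J\|\le1$ and $\|\mathcal S_0\|\le\sigma$, so induction gives $\|M_j\|\le m_j$. Faithfulness of the trace yields $\lambda_N\le w_\square$. The next three bounds follow by expanding in $1/w$, using $F=\sum_{j\ge1}w^{-j}(Uu)^\top(M_{2j})_{11}Uu$.

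For the last bound, let $s=s_1(w)$. The inequality $W_1'(s)<0$ says $s^2\phi'(s)<1$. Convexity then gives $zs=1+s(\phi(s)-1)<2$. Also $\phi'(s)\ge\sigma^2/(1-\sigma s)^2$ gives $\sigma s<1/2$. Thus $E_1=zR-I$ and $E_2=K-I$ lie between $0$ and $I$, and
$$z\,u^\top RKu\ge1+u^\top E_1u+u^\top E_2u-\|E_1u\|\|E_2u\|\ge1.$$

*Proof of (b).* The bound on $F$ follows from $K\succeq I$ and $R\succeq1/z$. We prove the other claims in three steps.

*Step 1: geometric means.* Let $g=(\det R)^{1/D_x}$. Let $\langle\cdot\rangle$ average over nonzero rows with weights $\ell_k/D_x$. Jensen's and Hadamard's inequalities give
$$\Big\langle\log\frac{y_k}{\ell_k}\Big\rangle\ge\frac{\operatorname{Tr}\log R}{D_x}=\log g,\qquad \Big\langle\log\frac{x_k}{\ell_k}\Big\rangle\ge\frac{\sum_i\log R_{ii}}{D_x}\ge\log g,\qquad \langle\log\ell_k\rangle\ge\log\bar\ell .$$
For nonnegative integers $i,j,l$, not all zero, Jensen's inequality therefore gives
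$$\sum_k\ell_k^{\,i}x_k^jy_k^l=D_x\Big\langle\ell_k^{\,i+j+l-1}\Big(\frac{x_k}{\ell_k}\Big)^j\Big(\frac{y_k}{\ell_k}\Big)^l\Big\rangle\ge N\bar\ell^{\,i}(\bar\ell g)^{j+l}.\tag{9}$$

*Step 2: the scalar bound.* Take the trace in (2), and apply (9) termwise to the resulting power series:
$$\frac1g\le\frac{\operatorname{Tr}R^{-1}}{D_x}=w-\frac1{D_x}\sum_k\ell_k(d_k+\rho\sigma y_kd_k^2)\le w-\phi(\bar\ell g).$$
Convergence of the series forces $\sigma\bar\ell g<1$. Thus $W_{\bar\ell}(g)\le w$ for every $w>\lambda_N$. This proves $\lambda_N\ge w_G(\bar\ell)$ and $g\ge s:=s_{\bar\ell}(w)$.

*Step 3: the derivative.* The map $\mathcal G$ is the gradient of $\mathcal V(Z)=\sum_k(\log d_k+\rho y_kd_k)$. Let $\psi$ and $\chi$ be the first two derivatives of $t\mapsto\mathcal V(tR)/D_x$ at $t=1$. Each summand of $\mathcal V$ is a power series in $(x_k,y_k)$ with nonnegative coefficients and no constant term. By (9),
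$$\psi\ge\psi_0:=s\phi(\bar\ell s),\qquad \chi\ge\chi_0:=\bar\ell s^2\phi'(\bar\ell s).$$

Let $\mathcal H$ be the derivative of $\mathcal G$ at $R$, and let $\mathcal T(Z)=R^{1/2}\mathcal H(R^{1/2}ZR^{1/2})R^{1/2}$. This map is self-adjoint for the trace inner product and preserves the positive semidefinite cone. By (5), $Z_0=R^{-1/2}\dot RR^{-1/2}\succ0$ satisfies $Z_0-\mathcal T(Z_0)=R\succ0$. Hence $\mathcal T(Z_0)\preceq\vartheta Z_0$ for some $\vartheta<1$. Every symmetric matrix lies between two multiples of $Z_0$, so $\mathcal T^j\to0$ and $1-\mathcal T$ is positive definite. Cauchy–Schwarz gives
$$\operatorname{Tr}\dot R=\operatorname{Tr}\big[R\,(1-\mathcal T)^{-1}(R)\big]\ge\frac{(\operatorname{Tr}R)^2}{\operatorname{Tr}(1-\mathcal T)(I)}=\frac{(\operatorname{Tr}R)^2}{D_x(1-\chi)},\qquad \chi<1.$$
Equation (2) gives $w\operatorname{Tr}R=D_x(1+\psi)$. Therefore
$$\mathcal I\ge\psi^2+\frac{\chi}{1-\chi}(1+\psi)^2\ge\psi_0^2+\frac{\chi_0}{1-\chi_0}(1+\psi_0)^2 .$$
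The last expression equals $\mathcal I_{\bar\ell}$, because $ws=1+\psi_0$ and $\dot s=s^2/(1-\chi_0)$. ∎

**Proof of Theorem 1(a) and (b).** We first show that
$$w_--o_P(1)\le w_N\le w_++o_P(1).\tag{10}$$
By Lemma 4, $T_N'\simeq\gamma-\bar\ell\,\mathcal I$ above $\lambda_N+\varepsilon$. Lemma 6(a) makes this positive at $w_++\varepsilon$. If $\lambda_N\le w_--2\varepsilon$, Lemma 6(b) makes it negative at $w_--\varepsilon$. Otherwise $w_N>\|G\|\ge w_--2\varepsilon-o_P(1)$. This proves (10).

If $\theta<\theta_-$, then $w_-\ge w_\square$. At $w=w_N+\varepsilon$, (10) and Lemma 6(a) give
$$\beta F_N(w)\le\theta^2/\theta_-^2+o_P(1),\qquad u^\top(w-G)^{-1}u\le s_1(w_\square)+o_P(1).$$
Now (C1) proves (a).

If $\theta>\theta_+$, then $1+\rho\beta$ exceeds $w_+$ by a fixed amount for large $N$. The bound $F\ge\rho/z$ gives $w_\beta\ge1+\rho\beta-o_P(1)$, so (C2) applies. At $w_\beta$ we have $F_N=1/\beta$, and Lemma 6(a) bounds $T_N'$ and $F_N^\times$ below. All denominators in (C2) are bounded above, uniformly in the design. This proves (b). ∎

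## E The finite-signal ceiling

Fix $w>\lambda_N$ and real numbers $t,\nu$. By Lemma 4, the vector $z(w-G)^{-1}(ta/\sqrt\rho+\nu u)$ has inner product with $u$ close to $u^\top f$ and squared norm close to $\mathcal N$, where
$$f=zR(tK+\nu)u,\qquad \mathcal N=z^2\Big(\frac{t^2}\rho\dot F+\frac{2t\nu}{\sqrt\rho}\dot F^\times+\nu^2u^\top\dot Ru\Big).$$

**Lemma 7.** If $\nu\ge0$ and $u^\top f>0$, then
$$\mathcal N\ge\frac{(u^\top f)^2}{\Psi(\kappa_N)}-2\nu\,u^\top f.$$

*Proof.* By homogeneity, assume $u^\top f=1$. Put
$$B=K-I,\qquad \Gamma=t\,u^\top Bf,\qquad \eta=\frac{\sigma\tau_N}\rho=\frac1{\kappa_N}-1,\qquad \tilde\eta=\frac z\rho\,u^\top Bu .$$

We first compare $\eta$ and $\tilde\eta$. The bound $R\succeq1/z$ gives $\sigma\ell_k\le z(1-d_k^{-1})$. Since $U^\top\Delta^{-1}U\succeq K^{-1}$, it follows that $\eta\le(z/\rho)\,u^\top B(I+B)^{-1}u$. Equation (2) gives $0\preceq B\preceq z/\rho$. Hence
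$$\tilde\eta-\eta\ge\frac z\rho\,u^\top B^2(I+B)^{-1}u\ge u^\top B^3(I+B)^{-1}u\ge0.\tag{11}$$

Next, expanding the derivatives in $\mathcal N$ with (5) gives
$$\mathcal N=\|f\|^2+\rho^{-1}(ztu+\rho f)^\top\dot K(ztu+\rho f)+\sigma f^\top\dot Lf .$$
Apply (6) and the identity $\rho B+\sigma(L-I)=z-R^{-1}\succeq0$:
$$\mathcal N\ge\|f\|^2+t^2\tilde\eta+2\Gamma+f^\top\big(I-(zR)^{-1}\big)f .\tag{12}$$
The definition of $f$ and the bound $zR\succeq I$ also give
$$f^\top(zR)^{-1}f=t+\nu+\Gamma\ge\|(tK+\nu)u\|^2.\tag{13}$$
Substituting the equality in (13) into (12),
$$\mathcal N\ge2\|f\|^2-t-\nu+t^2\tilde\eta+\Gamma.\tag{14}$$

*Case $t\ge1$.* By (13), $\Gamma\ge(t+\nu)^2-(t+\nu)\ge0$. Then (11) and (12) give $\mathcal N\ge1+\eta$.

*Case $t\le0$.* By (13), $\Gamma\ge-\nu$. Then (14) gives $\mathcal N\ge2-2\nu$.

*Case $0<t<1$.* Write $f=u+f_\perp$ with $f_\perp\perp u$. Completing the square,
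$$2\|f_\perp\|^2+\Gamma\ge t\,u^\top Bu-\tfrac18t^2\|Bu\|^2\ge t^2u^\top(B-B^2)u .$$
Since $B-B^2+B^3(I+B)^{-1}=B(I+B)^{-1}\succeq0$, (11) and (14) give $\mathcal N\ge2-t+\eta t^2-\nu$.

In all three cases, $\mathcal N\ge1/\Psi(\kappa_N)-2\nu$. ∎

**Proof of Theorem 2(a).** By passing to subsequences, we may assume that $\theta_N$ is bounded or tends to infinity. Fact 1 and $\Psi(\kappa)\ge\kappa$ cover the second case.

In the first case, fix a small $\delta>0$ and let $w\in[\hat w+\delta^2,\hat w+\delta]$. By Lemmas 4 and 6(b), with probability tending to one we have $w\ge\lambda_N+\delta^2/2$ and $z\ge z_0>0$, with $z_0$ independent of $\delta$.

Let $\hat f=(w-G-\beta aa^\top)^{-1}u$. It equals $z(w-G)^{-1}(ta/\sqrt\rho+\nu u)$ with the bounded coefficients $\nu=1/z$ and $t=\sqrt\rho\,\beta a^\top\hat f/z$. Moreover, $u^\top\hat f=S\ge1/w$ and $\|\hat f\|^2=-S'$. Lemma 7 therefore gives, uniformly on the interval,
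$$\Big(\frac1S\Big)'\ge\frac1{\Psi(\kappa_N)}-\frac2{z_0S}-o_P(1).$$
The function $1/S$ is positive and increasing. Integrating,
$$\frac{1+2\delta/z_0}{S(\hat w+\delta)}\ge\frac{\delta-\delta^2}{\Psi(\kappa_N)}-o_P(1).$$
By (C3), $R_x^2\le\Psi(\kappa_N)+O(\delta)+o_P(1)$. Let $\delta\downarrow0$. ∎

## F Sharpness

**Proof of Proposition 3.**

*Poles.* Rewrite the last equation of (1) as
$$1/\tilde r_j=w-(1-\rho\tau)\Delta_j-\rho\tau\Delta_{j+1}-\rho\sigma\tau\tilde r_{j-1}\Delta_j^2.\tag{15}$$
List the functions in the order $r_0,\Delta_1,\tilde r_0,r_1,\Delta_2,\dots$, starting from $r_0=1/(w-1)$. Suppose that all functions up to some point are positive and decreasing to the right of the latest pole, where the latest function tends to $+\infty$. By (1) and (15), the reciprocal of the next function has positive derivative there. It tends to $-\infty$ at that pole and is positive for large $w$, so it has exactly one zero further to the right.

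By induction, $1=\pi_0<\pi_1<\cdots$, and all functions up to $r_h$ are positive on $(\pi_h,\infty)$. On this interval, $F_h$ decreases from $\infty$ to $0$ with $F_h'<0$.

Now let $\tau=1$ and $w>\sup_h\pi_h$. By (1) and (15), the map $(r_{j-1},\tilde r_{j-1})\mapsto(r_j,\tilde r_j)$ is increasing, so both sequences increase with $j$. Positivity gives $\Delta_j\le w$, $r_j\le1/\sigma$ and $\tilde r_j\le w/(\rho\sigma)$. The sequences therefore converge. By (1), their limits coincide and solve $W_1(r)=w$. Hence $w\ge w_\square$, which proves the first claim.

*The tower resolvent.* The map $\mathcal G$ for $U_0\otimes O$ sends $Z\otimes I$ to $\mathcal G_{U_0}(Z)\otimes I$. By (7), it suffices to study $U_0$. The diagonal entries of $\Phi\Phi^\top$, and hence those of $P_j$, are at most $1/n$. Consequently:

- A column in $\mathcal C_j$ has squared mass $1-O(1/n)$ on $\mathcal R_j$.
- A row in $\mathcal R_j$ has squared mass at most $1/n$ on $\mathcal C_j$.
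- For $j\ge1$, the rest of that row lies in the range of $P_{j-1}$ and has squared mass $\tau(1-1/n)$.

Fix $w>\pi_h$, and take $Z=\bigoplus_j\big(r_j(I-P_j)+\tilde r_jP_j\big)$, whose last block is just $r_h$. On $\mathcal R_j$ we get $x_k=\tau r_{j-1}+O(1/n)$ and $y_k=\tau\tilde r_{j-1}+O(1/n)$. So $Z$ is feasible for large $n$. Up to $O(1/n)$ in operator norm,
$$K(Z)=\bigoplus_j\big(\Delta_j+\tau(\Delta_{j+1}-\Delta_j)P_j\big),\qquad L(Z)=\bigoplus_j\big(\Delta_j+\rho\tau\tilde r_{j-1}\Delta_j^2\big).$$
By (1), $Z^{-1}+\mathcal G(Z)=w+O(1/n)$. Lemma 4(a) shows that the tower block of $\mathsf G$ has norm at most $\pi_h+o(1)$. For large $w$, (7) gives
$$u^\top Ru\to r_h,\qquad F^\times\to\sqrt\rho\,\Delta_hr_h,\qquad F\to F_h.\tag{16}$$
The left sides are Stieltjes transforms of measures with bounded total variation, supported in $[0,\pi_h+o(1)]$. By Vitali's theorem, (16) holds locally uniformly on $(\pi_h,\infty)$, with derivatives.

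*The overlaps.* The tower has $o(N)$ columns. With a balanced filler and $\pi_h\ge w_-$, Lemma 4 gives $T_N\to T$ and $T_N'\to T'>0$ on $(\pi_h,\infty)$. Thus $w_N\le\pi_h+o_P(1)$. By (16), $w_\beta$ converges to the stated root, which exceeds $\pi_h$. Now apply (C2). ∎

**Proof of Theorem 1(c).** If $w_-<w_\square$, take $\tau=1$ and a height $h$ with $\pi_h\ge w_-$. Proposition 3 gives positive limits for every $\theta>0$.

If $w_-\ge w_\square$, replace $U_0$ by the $1\times1$ matrix $(1)$ and use a balanced filler. Then $F=F_\square$ and $F^\times>0$. Also $T_N'\to T'>0$ above $w_-$, so $w_N\to w_-$ by (10). For $\theta>\theta_-$, the limit of $w_\beta$ exceeds $w_-$, and (C2) gives positive limits.

For $\theta_+$, take $h=0$ and a square filler. Then $w_N\to w_+$, and (16) gives $F\to\rho/(w-1)$ and $u^\top Ru\to1/(w-1)$. Hence $\beta F_N(w_N+\varepsilon)\le\theta^2/\theta_+^2+o_P(1)$, and (C1) applies whenever $\theta<\theta_+$. ∎

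**Proof of Theorem 2(b).** Let $\eta=1/\kappa-1$. For small $\rho$, take $h=1$, $\tau=\eta\rho/\sigma\le1$ and a balanced filler. Then $\kappa_N\to\kappa$.

Put $b=1/r_1$. Since $-\Delta_1'=\sigma\tau\Delta_1^2/z^2$, differentiation gives
$$\frac{-F_1'}{\rho\Delta_1^2r_1^2}=b'+\frac{2\sigma\tau\Delta_1b}{z^2}+\frac{\eta b^2}{z^2}.\tag{17}$$
The right side is continuous at $\pi_1$, which corresponds to $\theta\downarrow0$.

Write $\delta=\sqrt{\sigma\tau}$ and $z=\delta\zeta$. By (1), $\Delta_1=\zeta/(\zeta-\delta)$ and
$$\frac b\delta=\zeta-\frac1{\zeta-\delta}-\frac{\rho\Delta_1^2}{\zeta-\rho\tau/(\zeta-\delta)}\longrightarrow\zeta-\frac1\zeta\qquad(\rho\to0),$$
locally uniformly in $\zeta>0$, with derivatives. The poles of $\Delta_1$ and $\tilde r_0$ tend to $0$ in the variable $\zeta$, so $(\pi_1-1)/\delta\to1$. Moreover, (17) converges locally uniformly to
$$1+\zeta^{-2}+\eta(1-\zeta^{-2})^2=2-t+\eta t^2,\qquad t=1-\zeta^{-2}.$$
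This equals $2$ at $\zeta=1$, and its infimum over $\zeta>1$ is $1/\Psi(\kappa)$. Fix $\rho$ so small that the reciprocal of (17) is at least $1/2-\varepsilon/2$ at $\pi_1$, and at least $\Psi(\kappa)-\varepsilon/2$ at some $w>\pi_1$.

Finally, let $\alpha_x$ grow. Evaluating $W_\ell$ at $\ell^{-1/2}$ shows that $w_G(1/\alpha_x)\to1<\pi_1$. So for large $\alpha_x$, we have $w_-<\pi_1$ and $wT'/T\ge1-\varepsilon/2$ on $[\pi_1,\infty)$. Every $w>\pi_1$ corresponds to some $\theta>0$, and Proposition 3 gives both claims. ∎
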